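\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\Kb{{\bf K}}
\def\Ec{{\cal E}}
\def\Pc{{\cal P}}
\def\Mc{{\cal M}}
\def\proof{\noindent Proof: }
\def\qed{\hfill$\Box$\medskip}

\title{One taper per frequency step: a sharp threshold for locally adaptive multiple taper spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bandwidth of a sinusoidal multitaper estimate can be varied with frequency through the number of tapers, $K(f)$. We determine how rapidly $K(f)$ may vary if the best choice is to be matched from the data. The series is Gaussian, of length $N$. Its spectral density lies between two positive constants, the upper one known, and no smoothness is assumed. The taper weights are uniform or parabolic, and the risk is the expected integrated square error. Let $K(f)$ change by at most $L$ tapers per frequency step $\frac{1}{2N+2}$. For $L=1$, a data adaptive choice comes within a constant factor of the exact risk of the best $K(f)$. The factor depends only on the ratio of the two spectral bounds. For fixed $1<L\le2$, every estimator loses a factor of order at least $N^{1/3}/\ln N$ on some spectrum, and a factor of order $N^{1/3}$ is attainable. We also determine the transition near $L=1$ up to a logarithm. For each fixed, twice continuously differentiable spectrum in the class, the adaptive estimate attains the asymptotic error of the locally optimal number of tapers, including its constant.
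\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N$ be a stationary time series with spectral density $S(f)$, and put $y(f)=\sum_n x_ne^{-2\pi inf}$. The sinusoidal multitaper estimate of Riedel and Sidorenko \cite{RS95} is
\begin{equation}\label{est}
\hat S_K(f)=\Delta\sum_{k=1}^K\mu_k\,|y(f+k\Delta)-y(f-k\Delta)|^2,\qquad \Delta=\frac1{2N+2},
\end{equation}
where the weights $\mu_k$ sum to one. It averages the spectrum over a band of halfwidth about $K\Delta$. Unlike the Slepian tapers in Thomson's method \cite{T82}, the sinusoidal tapers contain no bandwidth parameter, so a different $K$ can be used at every frequency. This is the main practical advantage claimed in \cite{RS95}. For uniform weights, the local error analysis given there leads to
\begin{equation}\label{kopt}
K_{opt}(f)\sim\left[12N^2S(f)/|S''(f)|\right]^{2/5}.
\end{equation}
The best $K(f)$ depends on the unknown spectrum, and (\ref{kopt}) does not describe it near jumps or narrow peaks. We ask how much of the gain from varying $K$ can be realized from the data.

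Plug-in rules estimate $S''$ and substitute it in a formula such as (\ref{kopt}) \cite{BGH93,B96,RS96}. Their analysis is asymptotic and requires a smooth curve. The software of Barbour and Parker \cite{BP14} iterates such a rule and, on heuristic grounds, limits the slope of $K(f)$. The finite sample multitaper bounds in \cite{AR17,KRD21,RSp21} concern a prescribed bandwidth.

More is known for kernel smoothers. A single global bandwidth can be chosen asymptotically as well as if the curve were known \cite{S84}. The local rules in \cite{GN97,L15,LMS97} adapt to inhomogeneous smoothness, but they are compared with an upper bound for the bias, rather than with the exact risk. For the exact risk, Devroye and Lugosi \cite{DL00} showed, in $L_1$ density estimation, that the best unrestricted variable bandwidth cannot be matched within any constant factor.

We locate the boundary between these outcomes for Gaussian series whose spectra are bounded above and below. {\em The best $K(f)$ can be matched within a constant factor if at most one taper is added or deleted per step $\Delta$. At any larger fixed rate, a power of $N$ is lost.} The threshold has a geometric meaning. Up to this rate, both edges of the averaging band move forward with $f$. Beyond it, an edge can move back and forth across a jump in the spectrum, and $K(f)$ can store information about $S$ which the data do not contain.

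Section~2 states the main theorems and relates (\ref{est}) to a kernel smoother. Section~3 proves the central inequality: when the halfwidth has slope at most one, the bias of the smoother controls the distance from $S$ to a piecewise linear function. Section~4 constructs the adaptive estimate, and Section~5 proves the lower bound. In Section~6, we return to smooth spectra and to (\ref{kopt}). The Appendix bounds the error of a pilot estimate.

\section{Estimates with a Variable Number of Tapers}

Throughout, $N\ge2$ and the series is real and Gaussian, with mean zero and covariances $\int_0^1S(f)e^{2\pi i\tau f}df$. Spectra have period one. The norm $\|\cdot\|$ and frequency integrals without limits refer to one period. For $0<m<M$, let ${\cal S}(m,M)$ be the set of even Borel functions with $m\le S\le M$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

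We use the weights $\mu_k\propto(1-k^2/(K+1)^2)^\nu$, $1\le k\le K$. Here $\nu=0$ gives the uniform weighting and $\nu=1$ the parabolic weighting.

A {\em profile} $\Kb=(K_j)_{j\in{\bf Z}}$ is a sequence in $\{1,\ldots,N\}$ with period $2N+2$. We set $K(f)=K_j$ for $j\Delta\le f<(j+1)\Delta$, and
\[
\hat S_\Kb(f)=\hat S_{K(f)}(f),\qquad R(S,\Kb)=E\|\hat S_\Kb-S\|^2 .
\]
The profile has {\em slope at most $L$} if $|K_i-K_j|\le\lceil L|i-j|\rceil$ for all $i,j$. For $L=1$, this says that $|K_{j+1}-K_j|\le1$. Let $R_N(S,L)$ be the minimum of $R(S,\Kb)$ over these profiles. The {\em price of adaptation} is
\[
\Lambda_N(L)=\inf_{\check S}\ \sup_{S\in{\cal S}(m,M)}\frac{E\|\check S-S\|^2}{R_N(S,L)},
\]
where $\check S$ ranges over all estimators, quadratic or not. The price is nondecreasing in $L$.

\begin{theorem}\label{T1}
There is a profile $\hat\Kb$ of slope at most one, computed from the data and $M$, such that for every $S\in{\cal S}(m,M)$,
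\[
E\|\hat S_{\hat\Kb}-S\|^2\le C\,(M/m)^2\,R_N(S,1).
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $1\le L\le2$ and $t=N(L-1)^{2\nu+2}$. Then
\[
\Lambda_N(L)\le C\,(M/m)^2(1+t)^{1/3}.
\]
If $t\ge1$, then also $\Lambda_N(L)\ge c\,t^{1/3}/\ln N$, where $c$ depends only on $M/m$.
\end{theorem}

Thus, for fixed $L$, the price is bounded in $N$ if and only if $L\le1$. Up to logarithms, the transition occurs at $L-1=N^{-1/2}$ for uniform weights and at $L-1=N^{-1/4}$ for parabolic weights.

We first replace the tapers by a kernel. On $[-1,1]$, let $\kappa(u)=\frac12$ if $\nu=0$ and $\kappa(u)=\frac34(1-u^2)$ if $\nu=1$. Set $\kappa=0$ elsewhere, and let $\sigma^2=\int u^2\kappa(u)du$. For a periodic halfwidth $h(f)$, define
\[
P_hS(f)=\int_{-1}^1S(f+h(f)u)\kappa(u)\,du,\qquad
\Ec(S,h)=\|S-P_hS\|^2+M^2\int\frac{df}{Nh(f)} .
\]
We say that $h$ {\em matches} $\Kb$ if $\Delta\le h\le\frac12$ and $|h(f)/\Delta-K(f)|\le3$. Let $1\le L\le2$. A profile of slope at most $L$ is matched by the $L$-Lipschitz function $\min\{\frac12,\min_j(\Delta K_j+L|f-j\Delta|)\}$. Conversely, an $L$-Lipschitz $h$ with $\Delta\le h\le N\Delta$ matches the profile $K_j=\lfloor h(j\Delta)/\Delta\rfloor$, which has slope at most $L$.

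\begin{lemma}\label{risk}
Let $S\in{\cal S}(m,M)$, let $h$ match $\Kb$, and write $K=K(f)$. Then
\begin{equation}\label{bv}
|E\hat S_\Kb(f)-P_hS(f)|\le\frac{CM\ln(2K)}K,\qquad
\frac{m^2}K\le{\rm Var}\,\hat S_\Kb(f)\le\frac{CM^2}K .
\end{equation}
Consequently $c\,(m/M)^2\Ec(S,h)\le R(S,\Kb)\le C\Ec(S,h)$.
\end{lemma}

\proof The bias bound parallels the one for Slepian tapers in \cite{AR17}. Let $V_k$ be the Fourier transform of the $k$th of the orthonormal tapers $\sqrt{2/(N+1)}\sin(2\pi k\Delta n)$. Then $E\hat S_K$ is the convolution of $S$ with $\sum_k\mu_k|V_k|^2$. We have $|V_k(f)|^2=\Delta|D(f-k\Delta)-D(f+k\Delta)|^2$, where $D(f)=\sum_{n=1}^Ne^{-2\pi inf}$. Since $|D(f)|\le1/(2|f|)$ for $|f|\le\frac12$,
\begin{equation}\label{tail}
\int_{j\Delta<|f|\le1/2}|V_k(f)|^2df\le\frac2{j-k}\qquad(k<j).
\end{equation}
By Bessel's inequality, $\sum_{k\le j}|V_k|^2\le N$. This sum has the same integral as the box of height $N+1$ on $|f|\le j\Delta$. Their $L_1$ distance is therefore twice the mass outside the box, which is at most $C\ln(2j)$.

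Multiply by $\mu_j-\mu_{j+1}\ge0$, with $\mu_{K+1}=0$, and sum over $j$. The window $\sum_k\mu_k|V_k|^2$ is then within $C\mu_1\ln(2K)$ in $L_1$ of the step function equal to $(N+1)\mu_k$ on $(k-1)\Delta<|f|\le k\Delta$. Since $\mu_k=2\kappa(k/K)/K+O(K^{-2})$, the step function is within $C/K$ of the kernel $\kappa(\cdot/h)/h$. This proves the bias bound.

Next, $\hat S_K(f)=x^TQx$, where $Q$ is real symmetric, has trace one and rank at most $2K$, and ${\rm tr}\,Q^2\le\sum\mu_k^2$. Hence $1/(2K)\le{\rm tr}\,Q^2\le C/K$. The variance is $2\,{\rm tr}(Q\Sigma)^2$, and the covariance matrix $\Sigma$ has its eigenvalues in $[m,M]$. This gives (\ref{bv}). The last statement follows because $K$ is comparable to $Nh$ and $\ln^2(2K)\le CK$. \qed

\section{Bias of a Variable Halfwidth Smoother}

A small bias at one frequency says nothing about the shape of $S$, because contributions from different parts of the band may cancel. We show that a small integrated bias does constrain the shape when $h$ has slope at most one. In approximation theory, bounds of this kind are called strong converse inequalities \cite{DI93}. Here the constant has to be uniform over all such $h$.

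In Sections~3.1 and~3.2, $h$ is periodic and $1$-Lipschitz, with $0<h\le\frac12$. The kernel may be any even probability density on $[-1,1]$ which is nonincreasing on $[0,1]$ and satisfies
\begin{equation}\label{ker}
\kappa\le1,\qquad \kappa\ge\tfrac12\ \mbox{ on }[-\tfrac12,\tfrac12].
\end{equation}
We work on the real line, where $P=P_h$ has the kernel $p(x,z)=\kappa((z-x)/h(x))/h(x)$. It fixes every linear function $ax+b$, and maps locally bounded functions to continuous ones. Distance is measured in halfwidths:
\[
d(x,y)=\Big|\int_x^y\frac{dz}{h(z)}\Big| .
\]
The Lipschitz condition gives
\begin{equation}\label{mono}
x-h(x)\mbox{ and }x+h(x)\mbox{ are nondecreasing},\qquad h(x)\le h(y)e^{d(x,y)}.
\end{equation}

\subsection{Functions with Zero Bias}

\begin{lemma}\label{decay}
Suppose that $|U|\le\eta$ on $[\alpha-h(\alpha),\infty)$ and $U=PU$ on $(\alpha,\infty)$. Then $U$ has a limit $U_\infty$ at $+\infty$, and
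\[
|U(x)-U_\infty|\le2\eta\,e^{-d(\alpha,x)}\qquad(x>\alpha).
\]
\end{lemma}

\proof For $t\ge\alpha$, let $A^+(t)$ and $A^-(t)$ be the supremum and infimum of the averages of $U$ over the intervals $[s,t]$ with $t-h(t)\le s<t$. We first show that
\begin{equation}\label{maxp}
A^-(t)\le U(z)\le A^+(t)\qquad(z>t).
\end{equation}
For $z>t$, the restriction of $p(z,\cdot)$ to $(-\infty,t]$ is nondecreasing, and by (\ref{mono}) it vanishes below $t-h(t)$. It is thus a positive mixture of indicators of the intervals $[s,t]$, and its integral against $U-A^+(t)$ is at most zero. Therefore $V=(U-A^+(t))_+1_{(t,\infty)}$ satisfies $V\le PV$ on $(t,\infty)$.

Run the Markov chain with transition density $p$ from $z$, and stop it when it enters $(-\infty,t]$. The stopped chain is a martingale bounded below, so it converges. Since $\min h>0$, it must stop almost surely. Along the chain, $V$ is a bounded submartingale which ends at zero. Hence $V(z)=0$. The same argument for $-U$ completes (\ref{maxp}).

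Now let $t'=t+\epsilon$ with $0<\epsilon<\min h$, and put $\theta=\epsilon/h(t')$. Let $u^+$ and $u^-$ be the supremum and infimum of $U$ on $(t,t')$. Each interval in the definition of $A^\pm(t')$ has at least the fraction $\theta$ of its length in $(t,t')$. By (\ref{mono}), any remaining part is one of the intervals in the definition of $A^\pm(t)$. Using (\ref{maxp}),
\[
A^+(t')\le(1-\theta)A^+(t)+\theta u^+,\qquad A^-(t')\ge(1-\theta)A^-(t)+\theta u^- .
\]
Subtract, iterate from $\alpha$ to $x$ in equal steps, and let $\epsilon\to0$. Since $U=PU$ is uniformly continuous on $(\alpha,x]$, the terms $u^+-u^-$ tend to zero uniformly. We obtain $A^+(x)-A^-(x)\le2\eta e^{-d(\alpha,x)}$. By (\ref{maxp}) and continuity, this bounds the oscillation of $U$ on $[x,\infty)$. \qed

The explicit exponent matters. The $L_2$ bound below needs decay faster than the growth of $\sqrt h$, which by (\ref{mono}) is at most $e^{d/2}$.

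\subsection{Slope at Most One}

We name the maximal dyadic intervals $I$ with $8|I|\le\inf_Ih$ the {\em cells}. They form a periodic partition of the line. Since the parent of a cell fails the inequality,
\begin{equation}\label{cell}
8|I|\le h\le18|I|\quad\mbox{on }I .
\end{equation}
One period thus has at most $18\int df/h$ cells, and consecutive cell centers are at least $1/18$ apart in the distance $d$. We first describe a function whose bias is confined to one cell.

\begin{lemma}\label{pot}
Let $J$ be a cell with center $y$, and let $|\phi|\le\eta1_J$. There are a function $H$ with $H-PH=\phi$ and linear functions $\ell^+,\ell^-$ such that
\begin{align*}
|H(x)-\ell^\pm(x)|&\le C\eta\,e^{-d(x,y)}&&\mbox{if }\pm(x-y)\ge0,\\
|H(x)-\ell^\pm(x)|&\le C\eta\,(1+|x-y|/|J|)&&\mbox{for all }x .
\end{align*}
\end{lemma}

\proof We use Nummelin's splitting of a Markov kernel \cite{N84}. Let $\langle u\rangle$ be the mean of $u$ over $J$, and let $s=1_J/36$. By (\ref{ker}) and (\ref{cell}), $p\ge1/(36|J|)$ on $J\times J$. Hence $P_0u=Pu-s\langle u\rangle$ is a positive operator with $P_01=1-s$. Put $G=\sum_{n\ge0}P_0^n$. The series for $Gs$ telescopes, so
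\[
Gs\le1,\qquad GPs=GP_0s+\langle s\rangle Gs\le2 .
\]
Whenever $G|u|$ is bounded,
\begin{equation}\label{res}
(1-P)Gu=u-s\langle Gu\rangle .
\end{equation}

Let $\Gamma(x)=|x-y|$ and $\psi=P\Gamma-\Gamma$. For $x\ge y$, the monotonicity of the kernel and (\ref{mono}) give
\[
0\le\psi(x)=2\int_{z<y}(y-z)p(x,z)\,dz\le h(y)^2p(x,y).
\]
The case $x\le y$ is symmetric. By (\ref{ker}), the same formula gives $\psi\ge c|J|$ on $J$. Moreover, $|J|p(x,y)\le C\,Ps(x)$ for all $x$. For $x\notin J$, this holds because $p(x,\cdot)\ge p(x,y)$ on the half of $J$ facing $x$. For $x\in J$, it follows from (\ref{ker}) and (\ref{cell}). Thus
\[
0\le G\psi\le C|J|,\qquad\langle G\psi\rangle\ge c|J|,\qquad|G\phi|\le36\eta .
\]
Set $\gamma=\langle G\phi\rangle/\langle G\psi\rangle$ and $H=G\phi-\gamma(G\psi+\Gamma)$. Then $|\gamma|\le C\eta/|J|$, and (\ref{res}) gives $H-PH=\phi$.

The function $U=H+\gamma(x-y)$ is bounded by $C\eta(1+(y-x)_+/|J|)$, and $U=PU$ to the right of $J$. Apply Lemma~\ref{decay} with $\alpha$ the right endpoint of $J$, and take $\ell^+=U_\infty-\gamma(x-y)$. Reflection gives $\ell^-$. \qed

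For a cell $I$, let $I^*$ be the union of the bands $[x-h(x),x+h(x)]$ over $x\in I$. This is an interval of length at most $37|I|$. Let $\ell_I$ be a best linear approximation to $S$ in $L_1(I^*)$, and put
\[
\beta_I=\frac1{|I|}\int_{I^*}|S-\ell_I| .
\]

\begin{theorem}\label{conv}
Let $h$ be $1$-Lipschitz and $\kappa$ be as above. For every bounded periodic $S$, summing over the cells in one period,
\[
\sum_I\Big(|I|\beta_I^2+\int_I|S-\ell_I|^2\Big)\le C\,\|S-P_hS\|^2 .
\]
\end{theorem}

\proof Let $b=S-PS$. Let $\Mc$ be the uncentered Hardy--Littlewood maximal operator, which is bounded on periodic $L_2$. For a cell $J$ with center $y_J$, put $\eta_J=\sup_J|Pb|$. The band of each point of $J$ contains $J$, so $\eta_J\le2\inf_J\Mc b$. Hence, over one period,
\begin{equation}\label{eta}
\sum_J|J|\eta_J^2\le C\|b\|^2 .
\end{equation}
Let $H_J,\ell_J^\pm$ be given by Lemma~\ref{pot} with $\phi=1_JPb$. The construction commutes with integer shifts. Order the cells from left to right, fix a cell $I$, and define
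\[
F=\sum_{J\le I}(H_J-\ell_J^+)+\sum_{J>I}(H_J-\ell_J^-).
\]
The sums converge locally uniformly, and $(1-P)F=Pb=(1-P)PS$.

We claim that $W=PS-F$ is linear. A unit shift changes $F$ by finitely many terms $\ell_J^+-\ell_J^-$, so $W(x+1)-W(x)$ is linear. Hence $W=qx^2+\ell+u$, with $\ell$ linear and $u$ bounded and periodic. The equation $W=PW$ becomes $u-Pu=q\sigma^2h^2$. Applying $1+P+\cdots+P^{n-1}$ gives $n|q|\sigma^2\min h^2\le2\sup|u|$ for all $n$, so $q=0$. By Lemma~\ref{decay}, the periodic function $u$ has a limit and is therefore constant. This proves the claim.

Thus $S-W=b+F$, and we have to bound $F$ on $I^*$. Put
\[
\zeta(x)=\sum_J\eta_Je^{-d(x,y_J)},
\]
with the sum over all cells of the line. Let $x\in I^*$. The first bound of Lemma~\ref{pot} applies to every term of $F(x)$, except possibly those with $y_J$ between $x$ and $y_I$, inclusive. For these terms, (\ref{mono}) and (\ref{cell}) give $|x-y_J|\le19|J|$, and we use the second bound:
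\[
|F(x)|\le C\zeta(x)+C\sum_{y_J\in I^*}\eta_J\,1\{|x-y_J|\le19|J|\}.
\]
At least half of each $J$ in this sum lies in $I^*$, and $\zeta\ge c\eta_J$ on $J$. Therefore $\int_{I^*}|F|\le C\int_{I^*}\zeta$. It follows that $\beta_I\le C\inf_I\Mc(|b|+\zeta)$, and
\[
\sum_I|I|\beta_I^2\le C(\|b\|^2+\|\zeta\|^2).
\]

By the Cauchy--Schwarz inequality and the separation of the centers, $\zeta(x)^2\le C\sum_J\eta_J^2e^{-3d(x,y_J)/2}$. By (\ref{mono}),
\[
\int_{-\infty}^\infty e^{-3d(x,y)/2}dx\le h(y)\int_{-\infty}^\infty e^{-d(x,y)/2}\frac{dx}{h(x)}=4h(y).
\]
Periodicity and (\ref{eta}) now give $\|\zeta\|^2\le C\|b\|^2$. Finally, $S-\ell_I=b+P(S-\ell_I)$, and $|P(S-\ell_I)|\le\beta_I$ on $I$. This bounds the remaining term. \qed

\subsection{Slope Greater than One}

We return to the uniform and parabolic kernels. A {\em dyadic partition} $\Pc$ divides $[0,1)$ into $|\Pc|$ dyadic intervals.

\begin{corollary}\label{approx}
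Let $0\le S\le M$, and let $h$ be periodic and $L$-Lipschitz, with $0<h\le\frac12$ and $L=1+\delta\in[1,2]$. For every $r\ge1$, there are a dyadic partition with $|\Pc|\le Cr\int df/h$ and a function $g$, linear on each of its intervals, such that
\[
\|S-g\|^2\le C\|S-P_hS\|^2+CM^2\delta^{2\nu+2}/r^2 .
\]
\end{corollary}

\proof Restrict the kernel of $P_h$ to the halfwidth $h/L$ and renormalize it. The new halfwidth is $1$-Lipschitz. The new kernel is proportional to $(1-u^2/L^2)^\nu$ on $[-1,1]$ and satisfies (\ref{ker}). The discarded mass is at most $C\delta^{\nu+1}$. With the cells and the intervals $I^*$ defined by $h/L$, Theorem~\ref{conv} gives
\begin{equation}\label{betas}
\sum_I|I|\beta_I^2\le C\|S-P_hS\|^2+CM^2\delta^{2\nu+2}.
\end{equation}

Fix $I$ and let $u=S-\ell_I$. Since $\int_{I^*}|\ell_I|\le2M|I^*|$, we have $|u|\le CM$ within distance $36|I|$ of $I$. We bound the total variation $v_I$ of $P_hu=P_hS-\ell_I$ on $I$. Write
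\[
P_hu(x)=\int\frac{w_\rho(x)}{2\rho h(x)}\,\pi(d\rho),\qquad
w_\rho(x)=\int_{x-\rho h(x)}^{x+\rho h(x)}u ,
\]
where $\pi$ is the unit mass at $1$ if $\nu=0$, and $\pi(d\rho)=3\rho^2d\rho$ on $[0,1]$ if $\nu=1$. Put $a=(\rho L-1)_+$. For $x\in I$, each endpoint $z(x)=x\pm\rho h(x)$ lies within $18a|I|$ of $I^*$. It also satisfies $z'\ge-a$, so $|z'|\le z'+2a$. A change of variables gives
\[
\int_I|u(z(x))|\,|z'(x)|\,dx\le|I|\beta_I+CMa|I| .
\]
Hence the supremum and the variation of $w_\rho$ on $I$ are at most $C|I|(\beta_I+Ma)$. Those of $1/h$ are at most $C/|I|$. Integration over $\rho$ yields
\begin{equation}\label{var}
v_I\le C(\beta_I+M\delta^{\nu+1}).
\end{equation}

Now subdivide $I$ as in \cite{BS67}. Bisect an interval whenever its length times the squared variation of $P_hu$ on it exceeds $|I|v_I^2/r^3$. At depth $j$, at most $\min(2^j,r^{3/2}2^{-j/2})$ intervals are bisected. The process thus ends with at most $Cr$ intervals. A step function on these intervals approximates $P_hu$ with integrated square error at most $C|I|v_I^2/r^2$. Add $\ell_I$ to it to define $g$ on $I$, and use (\ref{betas}) and (\ref{var}). \qed

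\section{Data Adaptive Choice of the Number of Tapers}

The estimate has two stages. Let $Y(f)=|y(f)|^2/N$ be the periodogram, and let $c_0$ be a sufficiently large absolute constant.

\begin{quote}
(i) The pilot $\tilde S$ minimizes $\|Y-g\|^2+c_0M^2|\Pc|/N$. Here $\Pc$ is a dyadic partition with intervals of length at least $1/N$, and $g$ is a polynomial of degree at most two on each interval, with $|g|\le3M$.

(ii) The profile $\hat\Kb$ minimizes $\|\hat S_\Kb-\tilde S\|$ among profiles of slope at most one.
\end{quote}

Stage (i) is the pruning of a binary tree \cite{D97}. Stage (ii) follows the idea of Devroye's double kernel method \cite{D89}. It can be carried out by dynamic programming, since the squared norm is a sum over frequency steps and the constraint links only neighboring steps. The next lemma is proved in the Appendix.

\begin{lemma}\label{pilot}
Let $S\le M$. For every dyadic partition $\Pc$ and every $g$ of degree at most two on each of its intervals,
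\[
E\|\tilde S-S\|^2\le C\left(\|S-g\|^2+M^2|\Pc|/N\right).
\]
\end{lemma}

\noindent Proof of Theorem~\ref{T1} and of the upper bound in Theorem~\ref{T2}: Let $\Kb$ attain $R_N(S,L)$, and let $h$ be an $L$-Lipschitz function which matches it. Apply Corollary~\ref{approx} with $r=(1+t)^{1/3}$, so that $\delta^{2\nu+2}/r^2\le r/N$. Lemmas~\ref{pilot} and~\ref{risk} give
\begin{equation}\label{pb}
E\|\tilde S-S\|^2\le Cr\,\Ec(S,h)\le Cr\,(M/m)^2R_N(S,L).
\end{equation}
This is the upper bound for $\Lambda_N(L)$. For every profile $\Kb$ of slope at most one, stage (ii) and the triangle inequality give
\begin{equation}\label{tri}
\|\hat S_{\hat\Kb}-S\|\le\|\hat S_\Kb-S\|+2\|\tilde S-S\| .
\end{equation}
Theorem~\ref{T1} follows from (\ref{tri}) and (\ref{pb}) with $L=1$. \qed

\section{Lower Bound for Steeper Profiles}

We use halfwidths at which the bias vanishes, as in \cite{DL00,SS02}. The new point is that a slope barely above one is enough to remove the bias from each member of an infinite dimensional family.

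By scaling, take $m=1$ and put $A=M-1$. In this section, constants may depend on $M$. Let $L=1+\delta\in(1,2]$, $\lambda=c_1\delta$ and $\epsilon=\lambda^{\nu+1}$, where $c_1$ is small. On $[-\frac12,\frac12]$, define
\[
S_g(f)=1+A\,1\{|f|\ge\tfrac14\}+\epsilon\left(\tfrac1{16}-f^2\right)_++g(f).
\]
Here $g$ is any even $\epsilon$-Lipschitz function which vanishes for $|f|\ge\frac18$ and satisfies $0\le g\le\epsilon/6000$. For small $c_1$, $S_g\in{\cal S}(1,M)$.

\begin{lemma}\label{zero}
If $c_1$ is small enough, then $R_N(S_g,L)\le C(\ln N)/N$ for all such $g$.
\end{lemma}

\proof Let $z(x)$ be the distance from $x$ to the nearest jump of $S_g$. For $\frac14\le|x|\le\frac12$, take $h(x)=z(x)$. The bias vanishes there, since $S_g$ is constant on the band.

For $|x|<\frac14$ and $z(x)\le h\le2z(x)$, let
\[
\Phi(x,h)=\int_{-1}^1S_g(x+hu)\kappa(u)\,du-S_g(x).
\]
Put $u_\pm=(\frac14\pm x)/h$ and $u_0=\min u_\pm=z(x)/h$. The kernel mass beyond the two jumps is $w=\sum_\pm\int_{u_\pm}^\infty\kappa$. The band meets the support of $g$ only if $h\ge1/24$. Since $\sigma^2\ge1/5$, the function $g$ contributes at most $\epsilon\sigma^2h^2/2$ to $|\Phi|$. The untruncated parabola contributes $-\epsilon\sigma^2h^2$, and truncation adds between $0$ and $\epsilon w$. Thus
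\[
\Phi=(A+\theta_1\epsilon)w-\theta_2\epsilon\sigma^2h^2,\qquad0\le\theta_1\le1,\quad\tfrac12\le\theta_2\le\tfrac32 .
\]
Hence $\Phi<0$ at $h=z(x)$, and $\Phi>0$ at $h=2z(x)$. At any zero between them, $(1-u_0)^{\nu+1}$ is comparable to $w$, and so to $\epsilon h^2$. For both values of $\nu$, it follows that near such a zero
\[
1-u_0\le C\lambda,\qquad q:=\frac{\kappa(u_+)+\kappa(u_-)}h\ge c\lambda^\nu .
\]
The function $\Phi$ is locally Lipschitz. Almost everywhere, $\partial_hw\ge u_0q$ and $|\partial_xw|\le q$, while the derivatives of $\Phi-Aw$ are at most $C\epsilon$ in absolute value. Near a zero, therefore,
\[
L\,\partial_h\Phi-|\partial_x\Phi|\ge Aq(Lu_0-1)-C\epsilon\ge c\lambda^\nu\delta-C\lambda^{\nu+1}>0,
\]
provided that $c_1$ is small. So $\Phi$ increases strictly in the directions $(0,1)$ and $(\pm1,L)$ near each of its zeros. The first direction shows that the zero $h(x)$ is unique. The other two show that it is $L$-Lipschitz.

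Since $h$ tends to zero at the jumps, it is $L$-Lipschitz on the whole circle. Also $z\le h\le\frac13\le N\Delta$. Replacing $h$ by $\max(h,\Delta)$ creates a bias only on a set of measure at most $4\Delta$. For this halfwidth, $\Ec(S_g,h)\le C(\ln N)/N$. Apply Lemma~\ref{risk} to a profile of slope at most $L$ which it matches. \qed

\noindent Proof of the lower bound in Theorem~\ref{T2}: Divide $[0,\frac18]$ into $B=\lceil(N\epsilon^2)^{1/3}\rceil$ equal intervals. Let $g_i$ be the triangular bump of height $\epsilon/(8000B)$ on the $i$th interval, extended evenly. All sums $g=\sum_i\omega_ig_i$ with $\omega_i\in\{0,1\}$ are allowed in Lemma~\ref{zero}, and $c\epsilon^2/B^3\le\|g_i\|^2\le1/N$.

If two covariance matrices have eigenvalues at least one and difference $Z$, the symmetrized Kullback--Leibler divergence of the Gaussian laws is $\frac12{\rm tr}(Z\Sigma_1^{-1}Z\Sigma_2^{-1})\le\frac12{\rm tr}\,Z^2$. A change in one $\omega_i$ therefore gives a divergence of at most $\frac12N\|g_i\|^2\le\frac12$. The bumps are orthogonal, so Assouad's lemma \cite[Section~2.7]{Ts09} shows that every estimator has risk at least $cB\|g_1\|^2$ at one of these spectra. For $t\ge1$, this is at least $c\,t^{1/3}/N$. Divide by the bound of Lemma~\ref{zero}. \qed

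\section{Comparison with the Local Error Analysis}

We now check that the slope restriction retains the gains expected of a variable bandwidth. For a fixed smooth spectrum, the factor in Theorem~\ref{T1} can be replaced by $1+o(1)$.

\begin{theorem}\label{smooth}
Let $S\in{\cal S}(m,M)$ be fixed and twice continuously differentiable. Then
\[
\limsup_{N\to\infty}N^{4/5}E\|\hat S_{\hat\Kb}-S\|^2\le\frac54\,a_\nu^{2/5}\int S^{8/5}|S''|^{2/5}df,
\]
where $a_0=1/12$ and $a_1=9/125$. If $S$ is not constant, then also
\[
E\|\hat S_{\hat\Kb}-S\|^2\le(1+o(1))\,R_N(S,1).
\]
\end{theorem}

For $\nu=0$, the first bound is the integral of the local loss of \cite{RS95} at the value (\ref{kopt}).

\medskip
\proof On $n$ equal intervals, quadratic Taylor polynomials approximate $S$ to within $o(n^{-2})$. Take $n$ to be a power of two comparable to $\eta N^{1/5}$, with $\eta$ arbitrarily small. Lemma~\ref{pilot} gives $E\|\tilde S-S\|^2=o(N^{-4/5})$. By (\ref{tri}), it remains to estimate $R_N(S,1)$.

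Let $h=N^{-1/5}H$, with $H$ smooth, periodic and positive. For large $N$, it matches a profile of slope at most one. By (\ref{bv}), the bias is $\frac12\sigma^2S''h^2+o(N^{-2/5})$, uniformly in $f$. The variance is $\sum_{j,k}\mu_j\mu_k(|c_{jk}|^2+|c'_{jk}|^2)$, where
\[
c_{jk}=\int V_j(f-g)\overline{V_k(f-g)}S(g)\,dg,\qquad c'_{jk}=\int V_j(f-g)V_k(f+g)S(g)\,dg .
\]
By (\ref{tail}), the energy of $V_j$ outside any fixed neighborhood of zero tends to zero, uniformly for $j\le K$. Bessel's inequality and $2\mu_j\mu_k\le\mu_j^2+\mu_k^2$ give
\[
\sum_{j,k}\mu_j\mu_k|c_{jk}|^2\le\sum_j\mu_j^2\int|V_j(f-g)|^2S(g)^2dg=(S(f)^2+o(1))\sum_j\mu_j^2 .
\]
For $2f\notin{\bf Z}$, split the integral for $c'_{jk}$ into a small neighborhood of $f$ and its complement. On each part, one of the two windows has energy $o(1)$. Bessel's inequality in the other index gives $\sum_{j,k\le K}|c'_{jk}|^2=o(K)$.

Finally, $\sum\mu_j^2\sim k_2/(Nh)$, with $k_2=\int_{-1}^1\kappa^2$. Using (\ref{bv}) for domination,
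\[
\limsup_{N\to\infty}N^{4/5}R_N(S,1)\le\int\left[\tfrac14\sigma^4(S'')^2H^4+k_2S^2/H\right]df .
\]
The pointwise minimizer over $H\in[1/T,T]$ is continuous in $f$, and can be approximated uniformly by smooth functions. Letting $T\to\infty$ gives the first claim, with $a_\nu=\sigma^2k_2^2$.

If $S$ is not constant, $|S''|$ is bounded away from zero on some interval. A piecewise linear function with $n$ pieces then has integrated square error at least $c_Sn^{-4}$. By Theorem~\ref{conv} and Lemma~\ref{risk}, $R_N(S,1)$ is at least a positive multiple of $\min_n(n^{-4}+n/N)$, which has order $N^{-4/5}$. The pilot error in (\ref{tri}) is thus negligible. \qed

Without smoothness, a common benchmark is the widest band on which $S$ is linear to within the noise level \cite{GN97,LMS97}. Let $\omega(f,h)$ be the uniform distance on $[f-h,f+h]$ from $S$ to the linear functions, and put
\[
h_*(f)=\sup\{h\le N\Delta:\ Nh\,\omega(f,h)^2\le M^2\}.
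\]

\begin{corollary}
For $S\in{\cal S}(m,M)$, the function $h_*$ is $1$-Lipschitz, and
\[
E\|\hat S_{\hat\Kb}-S\|^2\le CM^2\int\frac{df}{Nh_*(f)} .
\]
\end{corollary}

\proof A band contained in an admissible band is admissible, which gives the Lipschitz property. Also $h_*\ge\Delta$ and $|S-P_{h_*}S|\le2M(Nh_*)^{-1/2}$. Hence $\Ec(S,h_*)\le5M^2\int df/(Nh_*)$. Combine (\ref{tri}) with Lemmas~\ref{risk} and~\ref{pilot} and Corollary~\ref{approx}. \qed

\section{Conclusion}

For Gaussian series with spectra between two positive constants, and with uniform or parabolic weights, one taper per frequency step $\frac1{2N+2}$ is the largest fixed rate at which the best profile can be matched within a constant factor in integrated square error. Up to this rate, a profile can have small risk only when the spectrum is close to a piecewise linear function with few pieces, and such a function can be estimated. Above it, the best profile can have risk of order $(\ln N)/N$ on a family of spectra for which every estimator has worst case risk of order at least $N^{-2/3}$. This gives a theoretical basis for the practice of limiting the slope of $K(f)$.

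The procedure requires an upper bound for the spectrum, and the constant in Theorem~\ref{T1} grows with the dynamic range. We have not optimized the absolute constants. A factor $\ln N$ remains between the two bounds of Theorem~\ref{T2}.

\section{Appendix: Error of the Pilot Estimate}

We prove Lemma~\ref{pilot} by a standard penalized least squares argument; see \cite{C01} for related spectral estimates.

Merge the intervals of $\Pc$ shorter than $1/N$ into their dyadic ancestors of length in $[1/N,2/N)$. Let $g_0$ be the orthogonal projection of $S$ onto the piecewise quadratics on the new partition, which has $n_0\le|\Pc|$ intervals. Then $\|S-g_0\|^2\le\|S-g\|^2+2M^2|\Pc|/N$. A quadratic on an interval is bounded by three times its root mean square, so $|g_0|\le3M$.

The mean $\bar S=EY$ is the Fej\'er mean of $S$. The map $u\mapsto u-\bar u$ has Fourier multiplier $\min(1,|\tau|/N)$, so $\|S-\bar S\|\le\|S-g_0\|+\|g_0-\bar g_0\|$. The total variation of $g_0$ is at most $CMn_0$. By Parseval's identity,
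\begin{equation}\label{fej}
\|g_0-\bar g_0\|^2\le CN\int_0^{1/N}\|g_0(\cdot+s)-g_0\|^2ds\le CM^2n_0/N .
\end{equation}

Let $Z(\phi)=\int(Y-\bar S)\phi\,df$. This is a centered quadratic form in independent standard normal variables. Its matrix has Frobenius norm at most $M\|\phi\|/\sqrt N$ and operator norm at most $M\|\phi\|_\infty/N$. The Hanson--Wright inequality \cite{RV13} gives, with probability at least $1-2e^{-s}$,
\begin{equation}\label{hw}
|Z(\phi)|\le CM\left(\|\phi\|\sqrt{s/N}+\|\phi\|_\infty s/N\right).
\end{equation}

Fix $s>0$ and a dyadic partition with $n$ intervals, and put $r_n^2=M^2(n+s)/N$. Consider the span of $g_0$ and the piecewise quadratics on this partition. In it, the conditions $\|\phi\|\le r_n$ and $\|\phi\|_\infty\le6M$ define a symmetric convex body of dimension at most $3n+1$. In its own norm, the body has a $\frac12$-net of at most $5^{3n+1}$ points. The supremum of $|Z|$ over the body is at most twice the maximum over the net. By (\ref{hw}) at the level $C(n+s)$, this supremum is at most $Cr_n^2$, except with probability $e^{-s-2n}$.

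There are at most $4^n$ dyadic partitions with $n$ intervals. Take a union bound, and scale $\tilde S-g_0$ into the body for the selected partition, whose size we call $n$. With probability at least $1-2e^{-s}$,
\[
2Z(\tilde S-g_0)\le Cr_n\left(r_n+\|\tilde S-g_0\|\right)\le\tfrac14\|\tilde S-g_0\|^2+C_1M^2(n+s)/N ,
\]
where $C_1$ is absolute and does not depend on $c_0$. The definition of $\tilde S$ gives
\[
\|\tilde S-\bar S\|^2+c_0M^2n/N\le\|g_0-\bar S\|^2+c_0M^2n_0/N+2Z(\tilde S-g_0).
\]
With $c_0=C_1$, we obtain $\|\tilde S-\bar S\|^2\le3\|g_0-\bar S\|^2+CM^2(n_0+s)/N$. Integrating the tail in $s$ and using (\ref{fej}) proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AR17} L.~D. Abreu and J.~L. Romero, MSE estimates for multitaper spectral estimation and off-grid compressive sensing, {\em IEEE Trans. Inform. Theory} {\bf 63} (2017); arXiv:1703.08190.

\bibitem{BP14} A.~J. Barbour and R.~L. Parker, psd: Adaptive, sine multitaper power spectral density estimation for R, {\em Computers \& Geosciences} {\bf 63} (2014).

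\bibitem{BS67} M.~Sh. Birman and M.~Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, {\em Mat. Sbornik} {\bf 73} (1967).

\bibitem{BGH93} M. Brockmann, T. Gasser and E. Herrmann, Locally adaptive bandwidth choice for kernel regression estimators, {\em J. Amer. Statist. Assoc.} {\bf 88} (1993).

\bibitem{B96} P. B\"uhlmann, Locally adaptive lag-window spectral estimation, {\em J. Time Series Anal.} {\bf 17} (1996).

\bibitem{C01} F. Comte, Adaptive estimation of the spectrum of a stationary Gaussian sequence, {\em Bernoulli} {\bf 7} (2001).

\bibitem{D89} L. Devroye, The double kernel method in density estimation, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 25} (1989).

\bibitem{DL00} L. Devroye and G. Lugosi, Variable kernel estimates: on the impossibility of tuning the parameters, in {\em High Dimensional Probability II}, Birkh\"auser, 2000.

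\bibitem{DI93} Z. Ditzian and K.~G. Ivanov, Strong converse inequalities, {\em J. Anal. Math.} {\bf 61} (1993).

\bibitem{D97} D.~L. Donoho, CART and best-ortho-basis: a connection, {\em Ann. Statist.} {\bf 25} (1997).

\bibitem{GN97} A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression, {\em Math. Methods Statist.} {\bf 6} (1997).

\bibitem{KRD21} S. Karnik, J. Romberg and M.~A. Davenport, Thomson's multitaper method revisited, arXiv:2103.11586.

\bibitem{L15} O. Lepski, Adaptive estimation over anisotropic functional classes via oracle approach, {\em Ann. Statist.} {\bf 43} (2015).

\bibitem{LMS97} O. Lepski, E. Mammen and V. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, {\em Ann. Statist.} {\bf 25} (1997).

\bibitem{N84} E. Nummelin, {\em General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, 1984.

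\bibitem{RS95} K.~S. Riedel and A. Sidorenko, Minimum bias multiple taper spectral estimation, {\em IEEE Trans. Signal Process.} {\bf 43} (1995); arXiv:1803.04078.

\bibitem{RS96} K.~S. Riedel and A. Sidorenko, Adaptive smoothing of the log-spectrum with multiple tapering, {\em IEEE Trans. Signal Process.} {\bf 44} (1996); arXiv:1803.03995.

\bibitem{RSp21} J.~L. Romero and M. Speckbacher, Spectral-norm risk rates for multi-taper estimation of Gaussian processes, arXiv:2110.06625.

\bibitem{RV13} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, {\em Electron. Commun. Probab.} {\bf 18} (2013).

\bibitem{SS02} S.~R. Sain and D.~W. Scott, Zero-bias locally adaptive density estimators, {\em Scand. J. Statist.} {\bf 29} (2002).

\bibitem{S84} C.~J. Stone, An asymptotically optimal window selection rule for kernel density estimates, {\em Ann. Statist.} {\bf 12} (1984).

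\bibitem{T82} D.~J. Thomson, Spectrum estimation and harmonic analysis, {\em Proc. IEEE} {\bf 70} (1982).

\bibitem{Ts09} A.~B. Tsybakov, {\em Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}
\end{document}
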